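# A short proof of the risk bound for early stopping with polynomial smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averyanov and Celisse stop kernel gradient descent and kernel ridge regression when a polynomially smoothed residual reaches the noise level. Their main theorem bounds the resulting error by a smoothed critical radius, with high probability and in expectation. We give a short, self-contained proof. An elementary inequality in each spectral coordinate bounds the error by the residual that the rule monitors, so no lower bound on the stopping time is needed. The constants are explicit, and the regularity assumption on the kernel can be dropped.

**MSC:** Primary 62G05; secondary 62G08.

**Keywords:** Nonparametric regression, reproducing kernels, early stopping, discrepancy principle.

## 1. Introduction

An *early stopping rule* regularizes an iterative estimator by interrupting it before it fits the noise. The classical example is the *discrepancy principle* for ill-posed problems [6], which stops once the residual has dropped to the noise level. For regression in a reproducing kernel Hilbert space (RKHS), Raskutti, Wainwright and Yu [10] showed that gradient descent attains minimax rates at a time determined by a localized Rademacher complexity. Computing that time requires a bound on the norm of the regression function.

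The discrepancy principle needs no such bound. Under random noise, however, the fluctuations of the residual limit its accuracy [3], and several authors have damped them by a function of the underlying operator [4, 5, 11]. Averyanov and Celisse [1] use a power of the Gram matrix. Their main result, [1, Theorem 4.2], bounds the in-sample error of the stopped estimator by a *smoothed critical radius*. It yields minimax rates over Sobolev classes.

**Contribution.** We prove this theorem from three elementary lemmas: an inequality between real numbers, a Chernoff bound for Gaussian squares, and a bound on one trace of the Gram matrix. The proof uses a single comparison time, which does not depend on the regression function within its RKHS ball. It never estimates the bias at the stopping time or the probability of stopping too early. It also removes the assumption that the kernel is regular, and it enlarges the range of smoothing parameters for which [1] obtains minimax rates.

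**Outline of the paper.** Section 2 sets up the model. Section 3 defines the rule, reviews related proofs and states the results. Section 4 concludes. The three lemmas are proved in Appendix A and the theorems in Appendices B and C. Appendix D, which the proofs do not use, justifies two points in our formulation.

## 2. Nonparametric regression and reproducing kernel framework

### 2.1. Statistical model and assumptions

Let $\mathcal H$ be a separable RKHS on $\mathcal X$ with kernel $\mathbb K$.

**Assumption 1.** We observe $y_i=f^*(x_i)+\varepsilon_i$ for $i=1,\dots,n$, where $\|f^*\|_{\mathcal H}\le R$. Given the design $x_1,\dots,x_n$, the errors are independent $\mathcal N(0,\sigma^2)$ variables, and $\sigma>0$ is known.

**Assumption 2.** $\mathbb K(x,x)\le1$ for all $x\in\mathcal X$.

We write $\mathbb P_\varepsilon$ and $\mathbb E_\varepsilon$ for probability and expectation given the design, and $\|h\|_n^2=n^{-1}\sum_i h(x_i)^2$. When the design is an i.i.d. sample from a law $\mathbb P_X$, the symbols $\mathbb P$ and $\mathbb E$ refer to the joint law of design and noise. As in [1], the kernel then has a Mercer expansion
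$$\mathbb K(x,x')=\sum_j\mu_j\phi_j(x)\phi_j(x'),$$
with $1\ge\mu_1\ge\mu_2\ge\dots\ge0$ and $(\phi_j)$ orthonormal in $L_2(\mathbb P_X)$.

The matrix $K_n=(\mathbb K(x_i,x_j)/n)_{i,j}$ has trace at most one. Let $1\ge\widehat\mu_1\ge\dots\ge\widehat\mu_r>0$ be its positive eigenvalues, with orthonormal eigenvectors $\widehat u_i$. Sums over spectral coordinates run over $i\le r$, and we use the convention $0^0=0$. If $r=0$, all errors below vanish and we set the critical radius to zero, so assume $r\ge1$.

With $Y=(y_j)_j$ and $F^*=(f^*(x_j))_j$, put
$$z_i=\langle\widehat u_i,Y\rangle/\sigma,\qquad \theta_i=\langle\widehat u_i,F^*\rangle/\sigma,\qquad \xi_i=z_i-\theta_i .$$
Given the design, the $\xi_i$ are independent standard Gaussian variables.

Let $\sum_jw_j\mathbb K(\cdot,x_j)$ be the orthogonal projection of $f^*$ onto the span of the functions $\mathbb K(\cdot,x_j)$. Then $F^*=nK_nw$ and $nw^\top K_nw\le R^2$. Hence $F^*$ lies in the range of $K_n$, and
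$$\sum_i\frac{\theta_i^2}{\widehat\mu_i}\le\frac{nR^2}{\sigma^2}.\tag{1}$$

### 2.2. Spectral filter algorithms

Fix a smoothing parameter $\alpha\in[0,1]$. A spectral filter estimator $f^t$ has fitted values $\sigma\sum_i\gamma_i^{(t)}z_i\widehat u_i$. The factors $\gamma_i^{(t)}$ depend on the design only and are continuous in $t\ge0$. Thus
$$\|f^t-f^*\|_n^2=\frac{\sigma^2}{n}\sum_i\big(\gamma_i^{(t)}z_i-\theta_i\big)^2.\tag{2}$$

**Assumption 3.** There are constants $\eta>0$, $c\in(0,1)$ and $b\ge1$ such that, for all $i$ and $t$,
$$c\min\{1,\eta t\widehat\mu_i\}\le\gamma_i^{(t)}\le\min\{1,\eta t\widehat\mu_i\},\tag{3}$$
$$(\eta t\widehat\mu_i)^{1+\alpha}\big(1-\gamma_i^{(t)}\big)^2\le b.\tag{4}$$

Condition (3) is Assumption 3 of [1]. Condition (4) is the usual qualification condition on a filter [2]. It is not displayed among the assumptions of [1], but it is used there with $b=1$, in the equivalent form of a bias bound [1, Lemma B.1]. Example 1 in Appendix D shows that it cannot be omitted.

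Both algorithms studied in [1] satisfy Assumption 3. To see this, write $x=\eta t\widehat\mu_i$.

- *Kernel ridge regression* has $\gamma_i^{(t)}=x/(1+x)$.
- *Gradient descent* with step size $\eta\le1/\widehat\mu_1$ has $\gamma_i^{(t)}=1-(1-\eta\widehat\mu_i)^t$ for $t\ge1$. Here $1-x\le(1-\eta\widehat\mu_i)^t\le e^{-x}\le(1+x)^{-1}$. Before the first iteration we interpolate by $\gamma_i^{(t)}=x$, as in [5], so that (3) also holds for $t<1$.

In both cases $x/(1+x)\le\gamma_i^{(t)}\le\min\{1,x\}$. This gives (3) and (4) with $c=1/2$ and $b=1$.

### 2.3. Key quantities

The smoothed critical radius $\widehat\epsilon_{n,\alpha}$ of [1] is the smallest $\epsilon>0$ such that
$$\sum_i\widehat\mu_i^\alpha\min\Big\{1,\frac{\widehat\mu_i}{\epsilon^2}\Big\}\le\frac{4nR^2}{\sigma^2}\,\epsilon^{2(1+\alpha)}.\tag{5}$$
The left side is positive, continuous and nonincreasing in $\epsilon$, while the right side increases continuously from $0$ to $\infty$. Equality therefore holds at $\widehat\epsilon_{n,\alpha}$. Our probability bounds involve two numbers determined by the design:
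$$N=\frac{nR^2}{\sigma^2}\,\widehat\epsilon_{n,\alpha}^{\,2(1+\alpha)},\qquad T=\operatorname{tr}K_n^{2\alpha}=\sum_i\widehat\mu_i^{2\alpha}.$$

## 3. Polynomial smoothing

### 3.1. The smoothed discrepancy rule

After multiplying the residual and the threshold by $n/\sigma^2$, the rule of [1] reads
$$\tau_\alpha=\inf\{t>0:Q(t)\le\kappa\},\qquad Q(t)=\sum_i\widehat\mu_i^\alpha\big(1-\gamma_i^{(t)}\big)^2z_i^2,\qquad \kappa=\sum_i\widehat\mu_i^\alpha .$$
By (4), $Q(t)\to0$ as $t\to\infty$, so $\tau_\alpha$ is finite. By continuity, $Q(\tau_\alpha)\le\kappa$.

### 3.2. Related work

The proof in [1, Appendices D and E] traps $\tau_\alpha$ between two times defined by the bias of $f^*$, with a deviation inequality for each. It then compares these times with the critical radius and bounds the bias and the stochastic error separately. Regularity of the kernel converts the smoothed variance into the ordinary one. Two further concentration lemmas transfer partial sums and tail sums of eigenvalues from the population to the sample.

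Celisse and Wahl [5] also work with left and right deviations around a signal-dependent balancing time. Stankewitz [11] treats polynomial smoothing for spectral cut-off by comparing several oracle indices. Nguyen and Mücke [9] analyze a different, multiscale rule. These three papers address adaptation to the smoothness of the signal, which is not part of the theorem considered here.

Our argument combines two earlier ideas. The first is to control the large eigenvalues by the residual and the small ones by the smoothness of the signal. This is the principle behind the classical analysis under deterministic noise [6, Section 4.3]. Jahn, Pillaud-Vivien and Schertzer [7] recently used it for stochastic gradient descent, also without a lower bound on the stopping index.

The second idea is to bound an error pathwise by a *difference* of residuals, so that the unfitted noise cancels. For the unsmoothed rule it is due to Blanchard, Hoffmann and Reiß [3, Proposition 2.1], and it reappears in [1, Theorem 3.1]. Lemma A.1 merges the two ideas into one inequality, which also passes from the smoothed norm to the ordinary norm.

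### 3.3. Optimality result

Put $c_u=30(b/c)^2$, and let
$$\mathcal E=\big\{\|f^{\tau_\alpha}-f^*\|_n^2>c_uR^2\widehat\epsilon_{n,\alpha}^{\,2}\big\}$$
be the event that the desired bound fails. The first result assumes nothing about the decay of the eigenvalues.

**Theorem 3.1 (Arbitrary design).** *Under Assumptions 1–3, for every design and every $\alpha\in[0,1]$,*
$$\mathbb P_\varepsilon(\mathcal E)\le3\exp\Big(-\frac{c^2N^2}{8(N+T)}\Big),\tag{6}$$
$$\mathbb E_\varepsilon\|f^{\tau_\alpha}-f^*\|_n^2\le c_uR^2\widehat\epsilon_{n,\alpha}^{\,2}+3\max\{\sigma^2,R^2\}\sqrt{\mathbb P_\varepsilon(\mathcal E)}.\tag{7}$$

The remaining assumption of [1] is needed only to bound $T$.

**Assumption 4.** There is $\mathcal M\ge1$ such that $\sum_{j>k}\mu_j^{2\alpha}\le\mathcal M\sum_{j\le k}\mu_j^{2\alpha}$ for $k=1,\dots,n$.

**Theorem 3.2 (Theorem 4.2 of [1], without kernel regularity).** *Let Assumptions 1–4 hold, with $\alpha\le1/2$. Put $c_1=c^2/(64\mathcal M)$, and let $\mathcal A$ be the set of designs with $T\le7\mathcal M\max\{1,N\}$.*

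*(i) For every design in $\mathcal A$,*
$$\|f^{\tau_\alpha}-f^*\|_n^2\le c_uR^2\widehat\epsilon_{n,\alpha}^{\,2}$$
*with $\mathbb P_\varepsilon$-probability at least $1-3\exp\big(-c_1\frac{R^2}{\sigma^2}n\widehat\epsilon_{n,\alpha}^{\,2(1+\alpha)}\big)$. Moreover,*
$$\mathbb E_\varepsilon\|f^{\tau_\alpha}-f^*\|_n^2\le c_uR^2\widehat\epsilon_{n,\alpha}^{\,2}+6\max\{\sigma^2,R^2\}\exp\Big(-\frac{c_1}{2}\frac{R^2}{\sigma^2}n\widehat\epsilon_{n,\alpha}^{\,2(1+\alpha)}\Big).$$

*(ii) For an i.i.d. design from $\mathbb P_X$,*
$$\mathbb E\big[e^{n^{2\alpha}\max\{1,N\}}\mathbf 1_{\mathcal A^c}\big]\le1\qquad\text{and}\qquad\mathbb E\big[e^{c_1N}\mathbf 1_{\mathcal E}\big]\le4.\tag{8}$$
*In particular, $\mathbb P(\mathcal A^c)\le e^{-n^{2\alpha}}$, and $\mathbb P(\mathcal E\cap\{N\ge a\})\le4e^{-c_1a}$ for every $a\ge0$.*

For gradient descent and ridge regression, $c_u=120$ and $c_1=1/(256\mathcal M)$. The regularity condition $\sum_{i>k}\widehat\mu_i\lesssim k\widehat\mu_{k+1}$ of [1] is not used.

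*Remark (The role of the design).* In [1], the hypothesis concerns population eigenvalues while the conclusion involves empirical ones. The proof there excludes a set of designs [1, Corollary A.5] and adds its probability to the failure probability. Theorem 3.2 makes this explicit and covers both readings of the statement.

- If the design is fixed and Assumption 4 is imposed on its own eigenvalues, then $T\le1+\mathcal M$. The design belongs to $\mathcal A$, and (i) applies with no exception.
- If the design is random, then so is $N$. The second inequality in (8) is the bound "$\mathbb P(\mathcal E)\le4e^{-c_1N}$" with the random factor placed inside the expectation.

Under the population assumption alone, an exceptional set of designs is unavoidable, even for regular kernels (Example 2 in Appendix D).

### 3.4. Consequences for polynomial eigenvalue decay

**Corollary 3.3.** *Let Assumptions 1–3 hold with $R,\sigma,b,c$ fixed. Suppose that $\widehat\mu_i\asymp i^{-\beta}$ uniformly in $i\le n$, with $\beta>1$. If $\frac{\beta-1}{2\beta^2}<\alpha<\frac1\beta$, then*
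$$\sup_{\|f^*\|_{\mathcal H}\le R}\mathbb E_\varepsilon\|f^{\tau_\alpha}-f^*\|_n^2=O\big(n^{-\beta/(\beta+1)}\big).$$

*Proof.* For $\epsilon^2=d^{-\beta}$ with $1\le d\le n$, the two sides of (5) have orders $d^{1-\alpha\beta}$ and $nd^{-\beta(1+\alpha)}$. They cross at $d\asymp n^{1/(\beta+1)}$. Hence $\widehat\epsilon_{n,\alpha}^{\,2}\asymp n^{-\beta/(\beta+1)}$ and $N\asymp n^{(1-\alpha\beta)/(\beta+1)}$.

Also $T\lesssim\log n+n^{1-2\alpha\beta}$. The lower bound on $\alpha$ is equivalent to $2(1-\alpha\beta)/(\beta+1)>1-2\alpha\beta$. So $N^2/(N+T)$ grows at least like a positive power of $n$, and Theorem 3.1 gives the claim. ∎

This rate is minimax [12, Theorem 1]. The range of $\alpha$ contains the interval $[\frac1{\beta+1},\min\{\frac1\beta,\frac12\})$ of [1, Corollary 4.4]. An analogous restriction for spectral cut-off appears in [11, Corollary 2.3].

## 4. Conclusion

Over an RKHS ball, there is no need to locate the smoothed discrepancy time precisely. With high probability, the rule stops before a fixed multiple of the critical time $1/(\eta\widehat\epsilon_{n,\alpha}^{\,2})$, and every iterate up to then that passes the discrepancy test is accurate. Given the critical radius, the spectrum enters the bound only through $\operatorname{tr}K_n^{2\alpha}$.

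## Appendix A: Useful results

**Lemma A.1.** *Let $\alpha\in[0,1]$, $x>0$, $m=\min\{1,x\}$ and $0\le\gamma\le m$. For real numbers $z=\theta+\xi$,*
$$\tfrac12(\gamma z-\theta)^2\le\frac{\theta^2}{x}+x^\alpha m\,\xi^2+x^\alpha\big[(1-\gamma)^2-(1-m)^2\big]z^2 .$$

*Proof.* All three terms on the right are nonnegative. We use $\frac12(u-v)^2\le u^2+v^2$.

If $x<1$, write $\gamma z-\theta=\gamma\xi-(1-\gamma)\theta$. Since $\gamma^2\le x^2\le x^\alpha m$ and $(1-\gamma)^2\le1/x$, the first two terms suffice.

If $x\ge1$, write $\gamma z-\theta=\xi-(1-\gamma)z$. Since $m=1$ and $x^\alpha\ge1$, the last two terms suffice. ∎

The next lemma is a standard Chernoff bound; compare [8, Lemma 1].

**Lemma A.2.** *Let $\zeta_i\sim\mathcal N(\nu_i,1)$ be independent, let $a_i\in[0,1]$ satisfy $\sum_ia_i^2\le T$, and let $u>0$. Each of the events*
$$\sum_ia_i\zeta_i^2>\sum_ia_i(1+2\nu_i^2)+u,\qquad\qquad\sum_ia_i\zeta_i^2<\sum_ia_i-u$$
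*has probability at most $\exp\big(-\frac{u^2}{8(u+T)}\big)$.*

*Proof.* Recall that $-y-\log(1-y)\le y^2$ for $|y|\le1/2$. Hence, for $|s|\le1/4$,
$$\log\mathbb Ee^{s(\zeta_i^2-1)}=-s-\tfrac12\log(1-2s)+\frac{s\nu_i^2}{1-2s}\le2s^2+2\max\{s,0\}\nu_i^2 .$$
Apply this at $\pm sa_i$ with $0<s\le1/4$. Markov's inequality bounds each probability by $\exp(-su+2s^2T)$. For $s=\frac{u}{4(u+T)}$ we have $2s^2T\le su/2$, which gives the claim. ∎

The last lemma is used only for random designs.

**Lemma A.3.** *Let Assumption 2 hold and let the design be i.i.d. from $\mathbb P_X$. If $p\in[0,1]$ and $S=\sum_j\mu_j^p<\infty$, then*
$$\mathbb E\exp\big(n^p(\operatorname{tr}K_n^p-3S)\big)\le1 .$$

*Proof.* Let $A$ be a positive semidefinite operator of finite rank and $(e_j)$ an orthonormal basis. Since $y\mapsto y^p$ is concave on $[0,\infty)$, Jensen's inequality gives the classical bound of Peierls,
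$$\operatorname{tr}A^p=\sum_j\langle A^pe_j,e_j\rangle\le\sum_j\langle Ae_j,e_j\rangle^p.\tag{9}$$

Put $\ell(x)=\sum_j\mu_j^p\phi_j(x)^2$, so that $\mathbb E\ell(x_i)=S$. Let $I=\{i\le n:\ell(x_i)\le n^{1-p}\}$, and let $K_I$ be the principal submatrix of $K_n$ indexed by $I$. Apply (9) to $K_n$, in the basis formed by the eigenvectors of $K_I$ and the coordinate vectors outside $I$. The diagonal entries of $K_n$ are at most $1/n$, so
$$\operatorname{tr}K_n^p\le\operatorname{tr}K_I^p+(n-|I|)\,n^{-p}.$$

Let $v_i=(\sqrt{\mu_j}\phi_j(x_i))_j\in\ell_2$. The Gram matrix $K_I$ has the same nonzero eigenvalues as $n^{-1}\sum_{i\in I}v_i\otimes v_i$. Applying (9) to this operator in the canonical basis, and using $y^p\le1+y$, we get
$$\operatorname{tr}K_I^p\le\sum_j\mu_j^p\Big(\frac1n\sum_{i\in I}\phi_j(x_i)^2\Big)^p\le S+\frac1n\sum_{i\in I}\ell(x_i).$$

Together, the last two bounds give $n^p(\operatorname{tr}K_n^p-S)\le\sum_{i=1}^nU_i$, where the variables $U_i=\min\{1,n^{p-1}\ell(x_i)\}$ are independent. Since $e^y\le1+2y$ on $[0,1]$,
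$$\mathbb Ee^{\sum_iU_i}\le(1+2n^{p-1}S)^n\le e^{2n^pS}.\qquad∎$$

## Appendix B: Proof of Theorem 3.1

Set
$$L=\frac bc\ge1,\qquad\lambda=\frac{\widehat\epsilon_{n,\alpha}^{\,2}}{L},\qquad t_0=\frac1{\eta\lambda},\qquad m_i=\min\Big\{1,\frac{\widehat\mu_i}{\lambda}\Big\},\qquad H=\sum_i\widehat\mu_i^\alpha m_i .$$
Equality in (5) and the bound (1) give
$$4N\le H\le4LN,\qquad\lambda^{1+\alpha}\sum_i\frac{\theta_i^2}{\widehat\mu_i}\le\frac NL.\tag{10}$$

**A pathwise bound.** For $t\le t_0$, condition (3) gives $0\le\gamma_i^{(t)}\le m_i$. Apply Lemma A.1 with $x=\widehat\mu_i/\lambda$, multiply by $\lambda^\alpha$ and sum over $i$. By (2) and (10), for all $t\le t_0$,
$$\frac{n\lambda^\alpha}{2\sigma^2}\|f^t-f^*\|_n^2\le\frac NL+\sum_i\widehat\mu_i^\alpha m_i\xi_i^2+Q(t)-\sum_i\widehat\mu_i^\alpha(1-m_i)^2z_i^2.\tag{11}$$

**The bound in probability.** Write $Q(t_0)=\sum_ia_iz_i^2$, where $a_i=\widehat\mu_i^\alpha(1-\gamma_i^{(t_0)})^2$. Condition (3) gives $a_i\le\widehat\mu_i^\alpha(1-cm_i)$, and (4) gives $a_i\le b\lambda^{1+\alpha}/\widehat\mu_i$. Therefore, by (10),
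$$\sum_ia_i(1+2\theta_i^2)\le\kappa-cH+\frac{2bN}{L}\le\kappa-2cN .$$
Also, $\sum_i\widehat\mu_i^\alpha(1-m_i)^2\ge\kappa-2H$.

Each of the three quadratic forms below has weights in $[0,\widehat\mu_i^\alpha]$, so Lemma A.2 applies to it with $u=cN$. Outside an event whose probability is at most the right side of (6), we obtain
$$Q(t_0)\le\kappa,\qquad\sum_i\widehat\mu_i^\alpha m_i\xi_i^2\le H+cN,\qquad\sum_i\widehat\mu_i^\alpha(1-m_i)^2z_i^2\ge\kappa-2H-cN .$$
The first inequality implies $\tau_\alpha\le t_0$, so (11) holds at $t=\tau_\alpha$. Inserting $Q(\tau_\alpha)\le\kappa$ and the other two inequalities gives
$$\frac{n\lambda^\alpha}{2\sigma^2}\|f^{\tau_\alpha}-f^*\|_n^2\le\frac NL+3H+2cN\le15LN .$$
By the definitions of $N$ and $\lambda$, this says that
$$\|f^{\tau_\alpha}-f^*\|_n^2\le30L^{1+\alpha}R^2\widehat\epsilon_{n,\alpha}^{\,2}\le c_uR^2\widehat\epsilon_{n,\alpha}^{\,2},$$
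which proves (6).

**The bound in expectation.** For $\gamma\in[0,1]$, convexity gives $(\gamma\xi_i-(1-\gamma)\theta_i)^2\le\xi_i^2+\theta_i^2$. By (1) and (2), we therefore always have
$$\|f^{\tau_\alpha}-f^*\|_n^2\le R^2+\frac{\sigma^2}n\sum_i\xi_i^2 .$$
The right side has $L_2(\mathbb P_\varepsilon)$-norm at most $R^2+\sqrt3\,\sigma^2\le3\max\{\sigma^2,R^2\}$. Split the expectation over $\mathcal E^c$ and $\mathcal E$, and apply the Cauchy–Schwarz inequality on $\mathcal E$. This proves (7). ∎

## Appendix C: Proof of Theorem 3.2

(i) Fix a design in $\mathcal A$. If $N\ge1$, then $N+T\le8\mathcal MN$, and (6) gives $\mathbb P_\varepsilon(\mathcal E)\le3e^{-c_1N}$. If $N<1$, the same inequality holds because its right side exceeds one. The bound in expectation follows from (7), since $3\sqrt3\le6$.

(ii) Assumption 4 with $k=1$ gives $S=\sum_j\mu_j^{2\alpha}\le1+\mathcal M\le2\mathcal M$. On $\mathcal A^c$ we therefore have $T-3S\ge\max\{1,N\}$. Lemma A.3 with $p=2\alpha$ now gives the first inequality in (8). Combining it with (i) and $c_1\le1$,
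$$\mathbb E\big[e^{c_1N}\mathbf 1_{\mathcal E}\big]\le\mathbb E\big[e^{c_1N}\mathbb P_\varepsilon(\mathcal E)\mathbf 1_{\mathcal A}\big]+\mathbb E\big[e^{N}\mathbf 1_{\mathcal A^c}\big]\le3+1 .$$
The last two assertions follow from Markov's inequality. ∎

## Appendix D: Two examples on the formulation

**Example 1 (Condition (4) cannot be omitted).** Take $\mathbb K(x,x')=\min\{x,x'\}$, $x_j=j/n$, $R=\sigma=1$ and $\alpha=1/3$. Then
$$\widehat\mu_i=\Big[2n\sin\frac{(2i-1)\pi}{4n+2}\Big]^{-2}\asymp i^{-2}.$$
Hence $T$ is bounded, $N\to\infty$ and $\widehat\epsilon_{n,\alpha}^{\,2}\asymp n^{-2/3}$. The filter
$$\gamma_i^{(t)}=\Big(1-\frac1{\log(e^2+t)}\Big)\min\{1,t\widehat\mu_i\}$$
increases continuously from $0$ to $1$ and satisfies (3) with $c=1/2$ and $\eta=1$.

Choose $f^*$ of norm one with $\theta_1^2=n\widehat\mu_1$ and $\theta_i=0$ for $i>1$. With probability tending to one, the first coordinate contributes at least a constant times $(\log n)^{-2}$ to (2), for all $t\le4n^2$. For $t>4n^2$, every $\gamma_i^{(t)}$ is at least $1/2$, so (2) is at least $(4n)^{-1}\sum_{i\ge2}\xi_i^2$. No stopping rule can therefore attain the rate $n^{-2/3}$.

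**Example 2 (Some designs must be excluded).** Take $\mathcal X=\{1,2,\dots\}$, $\mathbb K(i,j)=i^{-2}\mathbf 1\{i=j\}$, $\mathbb P_X\{i\}=2^{-i}$ and $\alpha=1/20$. Then $\mu_i=2^{-i}i^{-2}$, and Assumption 4 holds with $\mathcal M=14$.

The design $x_i=i$ has positive probability, and its eigenvalues $\widehat\mu_i=1/(ni^2)$ satisfy the regularity condition of [1]. For $R=1$ and $\sigma^2=1/n$, equality in (5) gives $\widehat\epsilon_{n,\alpha}^{\,2}\asymp n^{-5/3}$ and $N\asymp n^{1/4}$.

Let $f^*=n^{-5/16}\mathbb K(\cdot,1)$, so that $\theta_1^2=n^{3/8}$ and the other $\theta_i$ vanish. Then
$$n^\alpha\big(Q(0)-\kappa\big)=\theta_1^2+2\theta_1\xi_1+\sum_{i=1}^ni^{-1/10}(\xi_i^2-1).$$
By Lyapunov's central limit theorem, the last sum is asymptotically normal, with standard deviation of order $n^{2/5}\gg n^{3/8}$. Thus $\mathbb P_\varepsilon(Q(0)<\kappa)\to1/2$. On this event $\tau_\alpha=0$, and the squared error equals $n^{-13/8}\gg n^{-5/3}$. Conditionally on these designs, the failure probability stays bounded away from zero although $N\to\infty$.
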